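\documentclass[10pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers,sort&compress]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Pp}{\mathbb P}
\newcommand{\Ee}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cZ}{\mathcal Z}

\title{A Four-Line Proof of the Exact Risk-Complexity Law\\ for Projective Boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many data-driven decisions are determined by a part of the sample, called the boundary.  For proper projective boundary schemes, Calafiore expressed every conditional moment of the violation risk through the distribution of the boundary size.  This note proves that law, in full generality, by a chain of four equalities, one for each hypothesis.  The proof looks at one fixed split of the sample.  It needs no auxiliary randomization, no hypergeometric calculation, and no reconstruction of the decision from its boundary.  A separate argument shows that two of the four hypotheses can be dropped: boundary equivalence implies projectivity, and it also supplies all the symmetry that the proof uses.
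\end{abstract}

\noindent\textbf{Keywords:} scenario optimization; conformal prediction; violation risk; projective boundary; moment identity.

\medskip
\noindent\textbf{Mathematics Subject Classification (2020):} Primary 90C15; Secondary 62G15, 60C05.

\section{Introduction}\label{sec:introduction}

This note concerns the probability that a decision computed from \(N\) independent observations rejects the next one.  In scenario optimization this probability is the risk of violating a new constraint, and in conformal prediction it is the miscoverage.  Denote it by \(V_N\), and let \(K_N\) count the observations that determine the decision.  Calafiore \cite[Theorem~4.1]{Calafiore2026a} proved that, under two deterministic conditions called boundary equivalence and projectivity,
\begin{equation}\label{eq:intro}
  \Ee[(1-V_N)^M\mid K_N=k]
  =\frac{p_{N+M}(k)}{p_N(k)}\,\frac{\binom Nk}{\binom{N+M}k},
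  \qquad p_n(k):=\Pp\{K_n=k\}.
\end{equation}
These moments determine the conditional distribution of the risk.  For example, if \(k\ge1\) and \(p_n(k)\) is a positive constant for \(n\ge N\), the distribution is \(\mathrm{Beta}(k,N-k+1)\).

The ideas behind \eqref{eq:intro} have a long history.  Reading a moment as the probability that further points are all accepted underlies the convex-hull identities of Efron \cite{Efron1965} and Buchta \cite{Buchta2005}.  The proof in \cite{Calafiore2026a} combines this reading with a random resplitting of the enlarged sample.  Campi and Garatti instead fix the indices of the support constraints and pass to the program formed by those constraints alone; see \cite{CampiGaratti2008,CampiGaratti2018,GarattiCampi2022}.  Theirs is the closest earlier argument to the one given here, and the device of fixing the indices is taken from it.

The first aim of the note is to reduce the proof of \eqref{eq:intro} to a single identity.  If \(B_n\) is the set of boundary indices among the first \(n\) observations, then
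\[
  \Pp\{B_{N+M}=A\}=\Ee\bigl[(1-V_N)^M\one_{\{B_N=A\}}\bigr],
  \qquad A\subseteq\{1,\ldots,N\}.
\]
In words, \(A\) is the boundary at time \(N+M\) exactly when it was the boundary at time \(N\) and the decision made then accepts the next \(M\) points.  Summing over \(A\) gives the law.  The earlier arguments are also elementary; the gain is that neither the resplitting nor the passage to the support program is needed.

The second aim is to shorten the list of hypotheses.  Projectivity is assumed and verified separately in \cite{Calafiore2026a}.  We show that it follows from boundary equivalence, a fact that we have not found in the literature.

Sections~\ref{sec:setup} and~\ref{sec:schemes} recall the definitions.  Section~\ref{sec:law} contains the whole proof of the law and compares it with the earlier arguments.  Section~\ref{sec:equivalence} and Appendix~\ref{app:as} remove the redundant hypotheses; they are not used in Section~\ref{sec:law}.

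\section{Setup}\label{sec:setup}

The framework is that of \cite{Calafiore2026a}.  The observations \(Z_1,Z_2,\ldots\) are independent, each with law \(P\) on a measurable space \(\cZ\), and \(S_n=(Z_1,\ldots,Z_n)\).  A \emph{list} is a finite sequence \(T=(z_1,\ldots,z_n)\) in \(\cZ\), possibly empty.  For \(I\subseteq[n]=\{1,\ldots,n\}\), the sublist \(T_I\) keeps the entries indexed by \(I\), in their original order.

A \emph{decision rule} assigns to each list an acceptance set \(\Gamma(T)\subseteq\cZ\), with \(\one\{z\in\Gamma(T)\}\) measurable in \((T,z)\).  Its \emph{violation risk} after \(n\) observations is
\[
  V_n:=1-P(\Gamma(S_n)).
\]
We use the convention \(0^0=1\).

\section{Boundary Schemes}\label{sec:schemes}

\begin{definition}[Boundary and profile]
A \emph{boundary map} measurably selects a set \(B(T)\subseteq[n]\) for each list \(T\) of length \(n\).  Sublists keep their original labels, so that \(B(T_I)\subseteq I\).  We put
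\[
  B_n:=B(S_n),\qquad K_n:=|B_n|,\qquad p_n(k):=\Pp\{K_n=k\}.
\]
\end{definition}

Following \cite{Calafiore2026b}, call \(I\subseteq[n]\) \emph{successful} in \(T\) if \(z_j\in\Gamma(T_I)\) for all \(j\in[n]\setminus I\).  The next two conditions refer to all lists \(T\) and all index sets \(I\).

\begin{assumption}[Boundary equivalence]\label{ass:eq}
The set \(I\) is successful in \(T\) if and only if \(B(T)\subseteq I\).
\end{assumption}

\begin{assumption}[Projectivity]\label{ass:proj}
If \(B(T)\subseteq I\), then \(B(T_I)=B(T)\).
\end{assumption}

The first condition ties the boundary to the decision.  The second involves the boundary only, and is known in sample compression as stability or preference; see \cite{CampiGaratti2023}.

\begin{definition}[Proper projective boundary scheme]
The pair \((\Gamma,B)\) is a \emph{proper projective boundary scheme} if both assumptions hold and the pair is \emph{symmetric}: permuting a list leaves \(\Gamma\) unchanged and permutes the boundary indices accordingly.
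\end{definition}

As in \cite{Calafiore2026a}, these properties may instead be required only for \(T=S_n\), with probability one.  The next section applies without change under either reading.

\section{The Exact Law from One Split}\label{sec:law}

The following statement is Theorem~4.1 of \cite{Calafiore2026a}.

\begin{theorem}[Exact risk-complexity law]\label{thm:main}
For a proper projective boundary scheme, and for all integers \(N\ge1\), \(M\ge0\), and \(0\le k\le N\),
\begin{equation}\label{eq:main}
  \Ee\bigl[(1-V_N)^M\one_{\{K_N=k\}}\bigr]
  =\frac{\binom Nk}{\binom{N+M}k}\,p_{N+M}(k).
\end{equation}
In particular, \eqref{eq:intro} holds whenever \(p_N(k)>0\).
\end{theorem}

\begin{proof}
For each \(k\)-element set \(A\subseteq[N]\),
\begin{align*}
  p_{N+M}(k)\Big/\tbinom{N+M}{k}
  &=\Pp\{B_{N+M}=A\}
    &&\text{(symmetry)}\\
  &=\Pp\{B_N=A,\ B_{N+M}\subseteq[N]\}
    &&\text{(projectivity)}\\
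  &=\Pp\{B_N=A,\ Z_{N+1},\ldots,Z_{N+M}\in\Gamma(S_N)\}
    &&\text{(equivalence)}\\
  &=\Ee\bigl[(1-V_N)^M\one_{\{B_N=A\}}\bigr]
    &&\text{(independence).}
\end{align*}
The first line holds because all \(k\)-element subsets of \([N+M]\) are equally likely values of \(B_{N+M}\).  In the second, both events lie in \(\{B_{N+M}\subseteq[N]\}\), on which \(B_N=B_{N+M}\).  The third takes \(I=[N]\) in Assumption~\ref{ass:eq}, and the fourth conditions on \(S_N\).  Sum over the \(\binom Nk\) sets \(A\) to get \eqref{eq:main}, and divide by \(p_N(k)\) to get \eqref{eq:intro}.
\end{proof}

\subsection{Comparison with Earlier Arguments}

\paragraph{Random resplitting.}
The proof in \cite{Calafiore2026a} draws a uniform \(N\)-element subset of \([N+M]\) and argues that training on it is equivalent in law to the original experiment.  It applies the two assumptions to this random split, conditions on the enlarged sample, evaluates the inclusion probability \(\binom{N+M-k}{N-k}/\binom{N+M}{N}\), and rewrites it as \(\binom Nk/\binom{N+M}k\).  In the proof above there is no second experiment and no inclusion probability.  The two binomial coefficients are just the numbers of \(k\)-element candidates for \(B_N\) and \(B_{N+M}\).

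\paragraph{Reduction to the support program.}
In the present notation, the method of \cite{CampiGaratti2018,GarattiCampi2022} for nondegenerate scenario problems establishes
\[
  \Pp\{V_n\in dv,\ K_n=k\}
  =\binom nk(1-v)^{n-k}\,\Pp\{V_k\in dv,\ K_k=k\}.
\]
One can deduce \eqref{eq:main} by integrating this formula for \(n=N\) and for \(n=N+M\) and comparing the results.  The formula rests on an event identity like ours, between sizes \(k\) and \(n\), together with the fact that \(V_n=V_k\) on \(\{B_n=[k]\}\).  For abstract schemes that fact requires its own proof, which is given in \cite[Section~2.4]{Calafiore2026b}.  The one-step deletion identity \cite[Eq.~(8)]{Calafiore2026b} also relies on this preservation of the risk.  By comparing sizes \(N\) and \(N+M\) directly, the proof above involves only one acceptance set, \(\Gamma(S_N)\), and never has to show that two decisions have the same risk.

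\section{When Only Boundary Equivalence Is Assumed}\label{sec:equivalence}

Symmetry and projectivity each enter one line of the proof.  This section derives both lines from Assumption~\ref{ass:eq}.  The rule is now allowed to depend on the order of the observations.

\subsection{Removing Symmetry}

It is observed in \cite[Sections~2.1 and~2.4]{Calafiore2026b} that the beta law for projective rules does not need permutation invariance, because every fixed sublist of a sample is again a sample.  The same observation gives our first line.

\begin{proposition}[Uniform boundary labels]\label{prop:uniform}
If Assumption~\ref{ass:eq} holds almost surely for \(S_n\), then \(\Pp\{B_n=A\}\) depends on \(A\subseteq[n]\) only through \(|A|\).
\end{proposition}

\begin{proof}
For \(A\subseteq[n]\) with \(|A|=k\), equivalence and independence give
\[
  \sum_{C\subseteq A}\Pp\{B_n=C\}
  =\Pp\{A\text{ is successful in }S_n\}
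  =\Ee[(1-V_k)^{n-k}].
\]
By induction on \(k\), the sum of the terms with \(C\ne A\) depends only on \(k\).  Hence so does the term \(C=A\).
\end{proof}

\subsection{Removing Projectivity}

Under boundary equivalence, the intersection of two successful sets is successful.  To exploit this, we make a second copy of the points that we wish to delete.  For disjoint index sets \(I,J\) of a list \(U\), write \(I\to J\) if \(\Gamma(U_I)\) contains every entry of \(U_J\).

\begin{lemma}[Two copies]\label{lem:two}
Let \(C,D,D',J\) partition the indices of \(U\), and let Assumption~\ref{ass:eq} hold for \(U\) and its sublists.  If
\[
  C\to D,\qquad C\cup D\to J,\qquad
  C\to D',\qquad C\cup D'\to J,
\]
then \(C\to J\).
\end{lemma}

\begin{proof}
The set \(C\) is successful in \(U_{C\cup D\cup D'}\).  By equivalence, so are its supersets \(C\cup D\) and \(C\cup D'\).  Their decisions also accept \(U_J\), so both sets are successful in \(U\).  Thus \(B(U)\) lies in their intersection \(C\), and \(C\) is successful in \(U\).
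\end{proof}

\begin{proposition}[Equivalence implies projectivity]\label{prop:proj}
If Assumption~\ref{ass:eq} holds for every list, then so does Assumption~\ref{ass:proj}.  If Assumption~\ref{ass:eq} holds almost surely for every \(S_n\), then so does Assumption~\ref{ass:proj}.
\end{proposition}

\begin{proof}
It is enough to show that, for \(C\subseteq I\subseteq[n]\),
\begin{equation}\label{eq:trans}
  C\text{ successful in }T_I
  \quad\text{and}\quad
  I\text{ successful in }T
  \quad\Longrightarrow\quad
  C\text{ successful in }T.
\end{equation}
Indeed, let \(B(T)\subseteq I\).  The set \(B(T)\) is successful in \(T\), hence in \(T_I\), so \(B(T_I)\subseteq B(T)\).  Applying \eqref{eq:trans} to \(C=B(T_I)\) gives the opposite inclusion.

To prove \eqref{eq:trans}, put \(D=I\setminus C\) and \(J=[n]\setminus I\).  Its premises read \(C\to D\) and \(C\cup D\to J\).  Form \(U\) from \(T\) by inserting a duplicate immediately after each entry indexed by \(D\).  Keep the old labels, and let \(D'\) label the duplicates.  Then \(U_{D'}=U_D\) and \(U_{C\cup D'}=U_{C\cup D}\) as lists, so Lemma~\ref{lem:two} gives \(C\to J\).  Together with \(C\to D\), this proves \eqref{eq:trans}.  The almost-sure version of \eqref{eq:trans} is proved in Appendix~\ref{app:as}.
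\end{proof}

\begin{corollary}[The law under equivalence alone]
Suppose that \((\Gamma,B)\) satisfies Assumption~\ref{ass:eq} almost surely at every sample size.  Then the conclusions of Theorem~\ref{thm:main} hold, with no assumption of symmetry or projectivity.
\end{corollary}

\begin{proof}
In the proof of Theorem~\ref{thm:main}, use Proposition~\ref{prop:uniform} for the first line and Proposition~\ref{prop:proj} for the second.
\end{proof}

\begin{remark}[Longer lists are needed]
Equivalence on one list and its sublists does not give projectivity on that list.  Take \(T=(a,b)\) with \(a\ne b\), and let \(\Gamma(\emptyset)=\{a\}\), \(\Gamma(a)=\{a,b\}\), and \(\Gamma(b)=\{b\}\).  Equivalence holds with \(B(T)=\{1\}\), \(B(T_{\{1\}})=\emptyset\), and \(B(T_{\{2\}})=\{2\}\), but projectivity fails for \(I=\{1\}\).
\end{remark}

\section{Conclusions}

The exact risk-complexity law follows from computing the probability that a fixed set of indices is still the boundary after \(M\) further observations.  The computation uses one split, one acceptance set, and each hypothesis once.

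For applications, only boundary equivalence has to be checked, provided that it is checked at every sample size.  The proof of this reduction intersects two successful sets, so it does not cover the rules with several minimal successful sets studied in \cite{Calafiore2026b}.

\appendix

\section{Proof of Almost-Sure Projectivity}\label{app:as}

Lists with repeated entries may lie in the null set on which equivalence fails, as happens for order statistics of continuous scores.  We therefore replace the duplicates by independent copies, a standard second-moment device.

\begin{proof}[Proof of the second assertion of Proposition~\ref{prop:proj}]
Each fixed sublist of an i.i.d.\ list is i.i.d.  Hence equivalence holds almost surely for any i.i.d.\ list with marginal law \(P\) and for all its sublists at once.

Fix \(C\subseteq I\subseteq[n]\), and put \(D=I\setminus C\) and \(J=[n]\setminus I\).  Form \(U\) from \(S_n\) by inserting a new independent observation with law \(P\) immediately after each entry indexed by \(D\), and let \(D'\) label the new entries.  The list \(U\) is i.i.d.  Consider the events
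\[
  E=\{C\to D,\ C\cup D\to J,\ C\not\to J\},
  \qquad
  E'=\{C\to D',\ C\cup D'\to J,\ C\not\to J\}.
\]
The first is the event that \eqref{eq:trans} fails for \(T=S_n\).  By Lemma~\ref{lem:two}, \(\Pp(E\cap E')=0\).

The sets \(D\) and \(D'\) interlace with \(C\) in the same way.  There is thus one measurable function \(f\) with \(\one_E=f(U_C,U_J,U_D)\) and \(\one_{E'}=f(U_C,U_J,U_{D'})\).  Given \((U_C,U_J)\), the two events are therefore independent and have the same conditional probability \(h\).  It follows that
\[
  \Pp(E)^2=(\Ee h)^2\le\Ee[h^2]=\Pp(E\cap E')=0.
\]
There are finitely many pairs \((C,I)\), so almost surely \eqref{eq:trans} holds for all of them.  The first paragraph of the proof of Proposition~\ref{prop:proj} now gives projectivity for \(S_n\).
\end{proof}

\begin{thebibliography}{9}

\bibitem{Buchta2005}
C.~Buchta.
An identity relating moments of functionals of convex hulls.
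\emph{Discrete \& Computational Geometry}, 33(1):125--142, 2005.

\bibitem{Calafiore2026a}
G.~C. Calafiore.
Exact risk-complexity laws for projective boundaries in scenario optimization and distribution-free certification.
arXiv:2609.01355, 2026.

\bibitem{Calafiore2026b}
G.~C. Calafiore.
Foundations and limits of risk guarantees for scenario decisions.
arXiv:2612.34351, 2026.

\bibitem{CampiGaratti2008}
M.~C. Campi and S.~Garatti.
The exact feasibility of randomized solutions of uncertain convex programs.
\emph{SIAM Journal on Optimization}, 19(3):1211--1230, 2008.

\bibitem{CampiGaratti2018}
M.~C. Campi and S.~Garatti.
Wait-and-judge scenario optimization.
\emph{Mathematical Programming}, 167:155--189, 2018.

\bibitem{CampiGaratti2023}
M.~C. Campi and S.~Garatti.
Compression, generalization and learning.
\emph{Journal of Machine Learning Research}, 24, 2023.  arXiv:2301.12767.

\bibitem{Efron1965}
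B.~Efron.
The convex hull of a random set of points.
\emph{Biometrika}, 52(3--4):331--343, 1965.

\bibitem{GarattiCampi2022}
S.~Garatti and M.~C. Campi.
Risk and complexity in scenario optimization.
\emph{Mathematical Programming}, 191:243--279, 2022.

\end{thebibliography}

\end{document}
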